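\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\D{\mathrm{d}}
\newcommand\I{\mathcal{I}_N}
\newcommand\HH{\mathcal{H}}
\newcommand\TT{\mathcal{T}}
\newcommand\s{\sigma}
\newcommand\Gdyn{G_{\mathrm{dyn}}}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Periodic resource allocation with scalar linear dynamics, solved within $O(1/N)$ for every period: application to microalgal mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $N$ activities sharing $N$ resources, which are redistributed by a permutation after each period of length $T$.
Each activity has a scalar state, with stable linear dynamics and a linear benefit determined by the resource that it holds.
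Bernard, Lu and Salomon introduced this problem to design the mixing device of a microalgal raceway pond, and left open the regimes of large $N$ and small $T$.
We prove that the optimal mean benefit is given by a convex problem up to an error $O(1/N)$, whose constant is explicit and depends only on bounds for the relaxation rates, the equilibria and the weights.
In particular, it does not depend on $T$.
For rational data, a permutation achieving this accuracy is computed in polynomial time.
This single permutation is also within $O(1/N)$ of every strategy that changes from one period to the next or blends the states.
The order $1/N$ is sharp in this comparison, and approximating the best permutation within $O(N^{-1-\varepsilon})$ is NP-hard.
For the raceway with the reduced Han model and a fixed light profile, we obtain the limit of the optimal growth rate for many layers.
As $T\to0$, this limit tends to the supremum of the growth rate over all incompressible stirrings.
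\end{abstract}

\paragraph{Keywords:}
Resource Allocation, Periodic Control, Switched Systems, Permutation, Convex Duality, Approximation Algorithm, Microalgae Production, Flashing Effect.

\section{Introduction}

When $N$ resources are given once to $N$ tasks, the best distribution solves an assignment problem and is easy to compute.
The situation changes when the resources are redistributed periodically and each task keeps a memory of those it has received.
The value of a resource then depends on the past of its user, and the objective is a nonlinear function of the assignment.
This occurs in a microalgal raceway pond, where a paddle wheel exchanges the layers of the culture at each lap, while the cells recover only slowly from an excess of light.

Bernard, Lu and Salomon~\cite{BLS} formalized the question as follows.
\textit{Given $u,v\in\R^N$ and a diagonal matrix $D$ with diagonal entries in $(0,1)$, find the permutation matrix $P$ which maximizes}
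\begin{equation}\label{eq:J}
J(P):=\langle u,(\I-PD)^{-1}Pv\rangle .
\end{equation}
The matrix $D$ measures the memory left after one period $T$.
They replace $J$ by $\langle u,Pv\rangle$, which is maximized by sorting, and give a sufficient condition for the two maximizers to agree.
In their experiments, this condition deteriorates as $N$ grows, and sorting misses the optimum for short periods, where mixing is most profitable (see also~\cite{BLS0}).
Exhaustive search stops at $N=11$.
Their conclusion accordingly singles out large $N$ and small $T$ for further study.
Their model raises one more question, since it imposes the same permutation at every period: how much is lost by this restriction?

Neighbouring theories do not answer these questions.
The optimal order of a single composition of increasing affine maps is known~\cite{KMS}, but in~\eqref{eq:J} a benefit is collected at every step and the cycles must be chosen too.
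The time-dependent problem is a weakly coupled decision process in the tradition of Whittle~\cite{Whittle}.
For such processes, Hong \emph{et al.}~\cite{Hong} recently obtained a gap $O(1/N)$ with a feedback policy, for fixed finite state and action spaces and under aperiodicity, non-degeneracy and stability assumptions.
Here the state is continuous, there are $N$ distinct actions, and the control has to be one permutation.

In this paper we solve the problem up to an error of order $1/N$ in the mean benefit per activity, for every $T$, assuming only that the data are bounded.
We define a convex problem whose unknown is a convex function of one variable.
Its value bounds the benefit of all time-dependent strategies, and some fixed permutation comes within $O(1/N)$ of it (Theorem~\ref{thm:main}).
For rational data, such a permutation is found in polynomial time (Theorem~\ref{thm:algo}).
The exponent of $N$ is optimal in the first statement, and also in the second one unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:sharp}).
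For the raceway model of~\cite{BLS}, we deduce a variational formula for the optimal growth rate, and we show that a fixed permutation with short laps and thin layers asymptotically matches the best incompressible stirring (Theorem~\ref{thm:algae}).

Several tools in the proof are classical.
The upper bound is a Lagrangian relaxation, as in~\cite{Whittle}, combined with majorization~\cite{HLP}.
We round fractional solutions along linear dependencies, following Beck and Fiala~\cite{BF} and Karmarkar and Karp~\cite{KK}, and we join cycles in the spirit of Gilmore and Gomory~\cite{GG}.
Two steps are specific to the problem.
A fixed point of a sorting map turns an approximately stationary list of states into a permutation, with a loss that is not amplified by the length of the memory (Lemma~\ref{lem:sort}).
A rounding scheme which balances both the state and its adjoint then keeps the error uniform as $T\to0$ (Lemma~\ref{lem:round}).

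Section~\ref{sec:model} treats the general problem.
The controls and the convex bound are described in Subsections~\ref{sec:controls} and~\ref{sec:bound}.
The lemmas of Subsection~\ref{sec:lemmas} lead to the main theorem in Subsection~\ref{sec:solution}, and the last two subsections deal with implementation and sharpness.
Section~\ref{sec:algae} contains the application to microalgae, and Section~\ref{sec:conclusion} lists some remaining questions.

\textbf{Notation.}
The identity matrix of size $N$ is $\I$, the length of an interval $X$ is $|X|$, and $x_+:=\max(x,0)$.
The matrix $P$ of a permutation $\s$ satisfies $(Px)_{\s(n)}=x_n$.
A matrix is bistochastic if it is non-negative and each of its rows and columns sums to $1$.
Throughout, $N\ge2$.

\section{The control problem and its optimization}\label{sec:model}

An activity that holds resource $n$ obeys $\dot x=-a_nx+b_n$ and yields the benefit $w_nx$ per unit of time, where $a_n>0$ and $b_n,w_n\in\R$.
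Set
\[
\theta_n:=1-e^{-a_nT},\qquad \xi_n:=\frac{b_n}{a_n},\qquad \eta_n:=\frac{w_n}{a_n}.
\]
If the activity starts a period in the state $x$, it ends this period in the state $f_n(x)$ and yields $Tw_n\xi_n+c_n(x)$, where
\[
f_n(x):=x+\theta_n(\xi_n-x),\qquad c_n(x):=\theta_n\eta_n(x-\xi_n)=-\eta_n\big(f_n(x)-x\big).
\]
The data of~\eqref{eq:J} are $D_{nn}=1-\theta_n$, $v_n=\theta_n\xi_n$ and $u_n=\theta_n\eta_n$.
Every instance of~\eqref{eq:J} arises in this way.

\subsection{Fixed and time-dependent controls}\label{sec:controls}

Let $x_n^k$ be the state of the activity which receives resource $n$ at the beginning of period $k$.
A \emph{time-dependent control} is a sequence $(B_k)$ of bistochastic matrices, acting by
\[
x^{k+1}=B_k(Dx^k+v).
\]
This covers arbitrary sequences of permutations, as well as devices which blend the states.
Its \emph{gain} is
\[
\limsup_{H\to\infty}\frac1H\sum_{k=0}^{H-1}\sum_{n=1}^Nc_n(x_n^k).
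\]
Two trajectories driven by the same control approach each other geometrically, so the gain does not depend on $x^0$.
We denote its supremum over all controls by $\Gdyn$.

If every $B_k$ is the matrix $P$ of a permutation $\s$, then $x^k$ tends to the solution of $x_{\s(n)}=f_n(x_n)$, and the gain is
\[
G(\s):=\sum_{n=1}^Nc_n(x_n)=J(P)-J(\I).
\]
We write $G_{\max}:=\max_\s G(\s)$.
The mean benefit per activity and per unit of time is $\frac1N\sum_nw_n\xi_n+\frac1{NT}G(\s)$.
Minimization problems are covered by changing the sign of $w$.

\subsection{A convex upper bound}\label{sec:bound}

Fix compact intervals $X$ and $Y$, of positive length, that contain all the $\xi_n$ and all the $\eta_n$ respectively.
Errors will be measured in terms of
\[
\Omega:=\theta\,|X|\,|Y|,\qquad\text{where }\theta:=\max_n\theta_n .
\]
Since $\theta_n\le a_nT$, an error $\Omega$ on the gain changes the mean benefit by
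\begin{equation}\label{eq:scale}
\frac{\Omega}{NT}\le\frac{|X|\,|Y|\,\max_na_n}{N},
\end{equation}
whatever the value of $T$.

Let $\HH$ be the set of convex functions on $X$ whose difference quotients all belong to $Y$.
Define
\begin{equation}\label{eq:Lambda}
\lambda_n(h):=\max_{x\in X}\Big[c_n(x)+h\big(f_n(x)\big)-h(x)\Big],\qquad
\Lambda:=\inf_{h\in\HH}\sum_{n=1}^N\lambda_n(h).
\end{equation}
Each $\lambda_n$ is a maximum of affine functions of $h$, so that~\eqref{eq:Lambda} is a convex problem.

\begin{lemma}\label{lem:upper}
We have $G_{\max}\le\Gdyn\le\Lambda$.
\end{lemma}

\begin{proof}
The first inequality is clear.
For the second one, take $x^0\in X^N$, so that every $x^k$ is in $X^N$.
For $h\in\HH$, Jensen's inequality gives $\sum_nh(x_n^{k+1})\le\sum_nh(f_n(x_n^k))$.
Hence
\[
\sum_nc_n(x_n^k)\le\sum_n\lambda_n(h)+\sum_nh(x_n^k)-\sum_nh(x_n^{k+1}),
\]
and it remains to average over $k$.
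\end{proof}

Adding a constant to all the $\eta_n$ does not change the gain of any control, because $\sum_n(f_n(x_n^k)-x_n^k)=\sum_n(x_n^{k+1}-x_n^k)$ telescopes.
Moreover, the bracket in~\eqref{eq:Lambda} equals $\int_x^{f_n(x)}(h'(s)-\eta_n)\D s$.
Increasing affine changes of the variables $\xi$ and $\eta$ therefore multiply all the gains, $\Lambda$ and $\Omega$ by the same factor.
In the lemmas and proofs of Subsections~\ref{sec:lemmas}--\ref{sec:impl}, we assume accordingly that
\[
X=Y=[0,1],\qquad \Omega=\theta .
\]

\subsection{Technical lemmas}\label{sec:lemmas}

We shall temporarily allow a resource to be divided.
Consider a finite set of \emph{slots}, each slot $i$ being attached to one resource, whose data are also written $\theta_i,\xi_i,\eta_i,f_i,c_i$.
An \emph{allocation} is a family of numbers $z_i\ge0$ whose sum over the slots of each resource is $1$.
Slot $i$ is \emph{fractional} if $0<z_i<1$.
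Note that $k$ fractional slots belong to at most $k/2$ resources.
We associate with $z$ the \emph{weights} $t_i:=z_i\theta_i$ and the number $V(z):=\sum_iz_i(1-z_i)$.

Let $\s$ be a permutation of the slots, and let $t_i\in[0,1)$ be any weights.
The \emph{mass} of a cycle $C$ of $\s$ is $m_C:=\sum_{i\in C}t_i$.
When all the masses are positive, we define the state $x$ and the adjoint state $p$ by
\begin{equation}\label{eq:state}
x_{\s(i)}=x_i+t_i(\xi_i-x_i),\qquad p_i=q_i+t_i(\eta_i-q_i),\qquad q_i:=p_{\s(i)} .
\end{equation}
One turn around a cycle is a strict contraction of $[0,1]$, so these equations have a unique solution, with entries in $[0,1]$.
Put
\[
G(\s,t):=\sum_it_i\eta_i(x_i-\xi_i).
\]
If $t$ comes from an allocation without fractional slots, then skipping the slots of weight zero yields a permutation of the $N$ resources whose gain is $G(\s,t)$.

\begin{lemma}\label{lem:adjoint}
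Let $t,t'$ be weights for which all the cycles of $\s$ have positive mass.
Let $q$ correspond to $t$, and $x'$ to $t'$.
Then
\begin{align}
G(\s,t)&=\sum_it_i\xi_i(q_i-\eta_i),\label{eq:Gadj}\\
G(\s,t')-G(\s,t)&=\sum_i(t_i'-t_i)(\eta_i-q_i)(x_i'-\xi_i).\label{eq:pert}
\end{align}
In particular, $|G(\s,t')-G(\s,t)|\le\sum_i|t_i'-t_i|$.
\end{lemma}

\begin{proof}
By~\eqref{eq:state},
\[
0=\sum_i\big(q_ix'_{\s(i)}-p_ix_i'\big)=\sum_i\big(t_i'q_i(\xi_i-x_i')-t_i(\eta_i-q_i)x_i'\big).
\]
Adding this to the definition of $G(\s,t')$ shows that $G(\s,t')$ is the sum of the right-hand sides of~\eqref{eq:Gadj} and~\eqref{eq:pert}.
The case $t'=t$ gives~\eqref{eq:Gadj}, and~\eqref{eq:pert} follows.
\end{proof}

A \emph{plan} consists of a set of slots, an allocation $z$, and a target state $\hat x_i\in[0,1]$ for each slot.
With $\hat y_i:=f_i(\hat x_i)$, we define
\[
E_z(s):=\sum_iz_i\big[(\hat y_i-s)_+-(\hat x_i-s)_+\big],\qquad
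F(z):=\sum_iz_ic_i(\hat x_i)+\min_{s\in[0,1]}E_z(s).
\]
The minimum is non-positive because $E_z(1)=0$.
It penalizes plans whose outputs $\hat y_i$ cannot supply the targets $\hat x_i$.
We first construct a good plan with few fractional slots.

\begin{lemma}\label{lem:plan}
Let $M\ge1$ be an integer and let $K\ge2$ be a power of two.
There is a plan with at most $K$ fractional slots such that
\[
F(z)\ge\Lambda-\frac N{2M}-\frac4K .
\]
\end{lemma}

\begin{proof}
Let $\Gamma:=\{0,1/M,\dots,1\}$, and give each resource one slot for each target in $\Gamma$.
For a probability vector $\pi$ on $\Gamma$, the function $h_\pi(x):=\sum_s\pi_s(x-s)_+$ belongs to $\HH$.
By linear programming duality,
\begin{equation}\label{eq:LP}
\begin{split}
\max_z\Big[\sum_iz_ic_i(\hat x_i)&+\min_{s\in\Gamma}E_z(s)\Big]\\
&=\min_\pi\sum_n\max_{x\in\Gamma}\big[c_n(x)+h_\pi(f_n(x))-h_\pi(x)\big].
\end{split}
\end{equation}
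Between consecutive points of $\Gamma$, the function $h_\pi$ is affine and the last bracket is convex in $x$.
Its maximum over $\Gamma$ is thus $\lambda_n(h_\pi)$, and~\eqref{eq:LP} is at least $\Lambda$.
Since $E_z$ is $N$-Lipschitz, a maximizer satisfies $F(z)\ge\Lambda-N/(2M)$.

Suppose now that $z$ has at most $k=4r$ fractional slots, where $r\ge1$ is an integer.
We construct $z'$ with at most $k/2$ fractional slots and $F(z')\ge F(z)-4/k$.
Applying this successively with $k=\dots,8K,4K,2K$ will prove the lemma.

The measure $\nu:=\sum_{i\text{ fractional}}\big((1-z_i)\delta_{\hat y_i}+z_i\delta_{\hat x_i}\big)$ has total mass at most $k$.
Cutting $[0,1]$ at the quantiles of $\D s+\nu/k$, we find $0=s_0\le\dots\le s_r=1$ such that each open interval $U=(s_{j-1},s_j)$ satisfies $|U|+\nu(U)/k\le2/r$.
Consequently $|U|\,\nu(U)\le k/r^2=16/k$.

Consider the polytope of the allocations $z'$ that agree with $z$ on its non-fractional slots and satisfy $E_{z'}(s_j)=E_z(s_j)$ for $0\le j<r$.
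It contains $z$.
Let $z'$ be a vertex maximizing $\sum_iz_i'c_i(\hat x_i)$.
Its $k'$ fractional entries are determined by at most $k'/2+r$ equations, whence $k'\le2r=k/2$.

The function $\Delta:=E_{z'}-E_z$ vanishes at $s_0,\dots,s_r$, and
\[
\Delta''=\sum_i(z_i'-z_i)(\delta_{\hat y_i}-\delta_{\hat x_i})\le\nu .
\]
The Dirichlet Green function of $-\D^2/\D s^2$ on $U$ takes its values in $[0,|U|/4]$.
Hence $\Delta\ge-|U|\,\nu(U)/4\ge-4/k$ on each $U$, which gives $F(z')\ge F(z)-4/k$.
\end{proof}

One could try to realize a plan by sending each output to a nearby target.
The mismatches would then accumulate over about $1/\theta$ periods.
Instead, the next lemma builds the permutation from the \emph{order} of the outputs alone.

\begin{lemma}\label{lem:sort}
For every plan in which all the $z_i$ are positive, there is a permutation $\s$ of the slots such that
\[
G(\s,t)\ge F(z)-\theta^2V(z).
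\]
\end{lemma}

\begin{proof}
Number the slots so that $\hat y_1\le\dots\le\hat y_m$.
For $q\in[0,1]^m$, let $\TT(q)$ be the non-decreasing rearrangement of the vector $\big(q_i+t_i(\eta_i-q_i)\big)_i$.
Sorting is $1$-Lipschitz for the maximum norm, so $\TT$ is a contraction of $[0,1]^m$ with ratio $1-\min_it_i$.
Let $q$ be its fixed point, and $p_i:=q_i+t_i(\eta_i-q_i)$.
Then $q_1\le\dots\le q_m$, and there is a permutation $\s$ such that $q_i=p_{\s(i)}$ for all $i$.
Thus $p$ is the adjoint state of $\s$.

Set $q_0:=0$ and $h(x):=\sum_j(q_j-q_{j-1})(x-\hat y_j)_+$.
This function is convex, and $q_i$ is a subgradient of $h$ at $\hat y_i$.
With $\bar x_i:=z_i\hat x_i+(1-z_i)\hat y_i$, we therefore have
\[
q_i\hat y_i-h(\hat y_i)\ge p_{\s(i)}\bar x_{\s(i)}-h(\bar x_{\s(i)}).
\]
Summing over $i$, and using the convexity of $h$, we obtain
\begin{equation}\label{eq:key}
\begin{split}
\sum_i(q_i\hat y_i-p_i\bar x_i)&\ge\sum_i\big(h(\hat y_i)-h(\bar x_i)\big)\ge\sum_iz_i\big(h(\hat y_i)-h(\hat x_i)\big)\\
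&=\sum_j(q_j-q_{j-1})E_z(\hat y_j)\ge\min E_z,
\end{split}
\end{equation}
where the last step uses $q_m\le1$ and $\min E_z\le0$.
On the other hand, $\hat y_i-\bar x_i=t_i(\xi_i-\hat x_i)$, so that
\[
q_i\hat y_i-p_i\bar x_i=t_i\xi_i(q_i-\eta_i)-z_ic_i(\hat x_i)+t_i(q_i-\eta_i)(\bar x_i-\hat x_i).
\]
As $|\bar x_i-\hat x_i|\le(1-z_i)\theta$, the last term is at most $\theta^2z_i(1-z_i)$.
We conclude by summing over $i$ and using~\eqref{eq:Gadj} and~\eqref{eq:key}.
\end{proof}

\begin{remark}
The maximum of $J$ over all bistochastic matrices is attained at a permutation matrix.
Indeed, the steady state of a bistochastic matrix defines a plan with one slot per resource, for which $V=0$ and, by Jensen's inequality, $E_z\ge0$.
The relaxation tested in~\cite[Remark~2]{BLS} thus has the correct optimal value, although gradient methods did not always reach it.
\end{remark}

It remains to remove the fractional slots.
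A cycle of small mass is very sensitive to a change of its weights, so we begin by joining cycles.

\begin{lemma}\label{lem:merge}
Assume that all the weights are positive and that $\sum_it_i\ge\ell>0$.
Every permutation $\s$ can be replaced by a permutation $\s'$ such that $G(\s',t)\ge G(\s,t)-2\ell$ and whose cycles satisfy
\[
m_C\ge\ell,\qquad\sum_C\frac1{m_C}\le\frac2\ell .
\]
\end{lemma}

\begin{proof}
Take distinct cycles $C_1,\dots,C_r$, of masses $m_1,\dots,m_r$.
Mark one slot in $C_j$, and call $x^j,p^j$ its state and adjoint state.
Let $\omega_j:=1-\prod_{i\in C_j}(1-t_i)$, so that $0<\omega_j\le m_j$.
Suppose that we enter $C_j$ at the marked slot with the state $x^j+\delta$ and make one turn.
We leave with the state $x^j+(1-\omega_j)\delta$.
Unrolling the adjoint equation along $C_j$ shows that the collected gain changes by $\omega_jp^j\delta$.

To \emph{join} these cycles means to form one cycle that makes a turn of $C_1$ from its marked slot, then of $C_2$, and so on.
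The new states at the marked slots satisfy $\tilde x^{j+1}=\tilde x^j+\omega_j(x^j-\tilde x^j)$, with indices modulo $r$.
They are convex combinations of $x^1,\dots,x^r$, and $\sum_j\omega_j(\tilde x^j-x^j)=0$.
The gain therefore changes by
\begin{equation}\label{eq:join}
\sum_{j=1}^r\omega_jp^j(\tilde x^j-x^j)=\sum_{j=1}^{r-1}\omega_j(p^j-p^r)(\tilde x^j-x^j).
\end{equation}
For $r=2$, this is at least $-m_1$, and it is non-negative when $(x^1-x^2)(p^1-p^2)<0$.

Now mark one slot in every cycle of $\s$.
As long as two cycles satisfy the latter inequality, join them and mark any slot of the new cycle.
The gain does not decrease.
At the end, all the cycles can be numbered so that
\[
x^1\le\dots\le x^r,\qquad p^1\le\dots\le p^r .
\]
Cut this list into consecutive blocks, from left to right.
The block starting at $j$ ends at the first $k\ge j$ for which $k=r$ or
\begin{equation}\label{eq:block}
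(m_j+\dots+m_k)(x^{k+1}-x^j)>\ell .
\end{equation}
Join the cycles of each block.
By the minimality of $k$, we have $(m_j+\dots+m_{k-1})(x^k-x^j)\le\ell$.
According to~\eqref{eq:join}, the loss is at most $\ell(p^k-p^j)$ for this block, hence at most $\ell$ in total.

By~\eqref{eq:block}, the blocks other than the last one have masses larger than $\ell$, and the inverses of these masses add up to at most $1/\ell$.
If the last block has mass at least $\ell$, the proof is complete.
Otherwise there is another block, and we join the two at a further cost of at most $\ell$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $z$ be an allocation, and let $\s$ be a permutation whose cycles have masses $m_C\ge13\theta$.
There is an allocation without fractional slots, whose weights $t^*$ give every cycle a positive mass and satisfy
\[
G(\s,t^*)\ge G(\s,t)-10\,\theta^2V(z)-18\,\theta^2\sum_C\frac1{m_C}.
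\]
\end{lemma}

\begin{proof}
We modify $z$ step by step, while $m_C$ always denotes the initial mass.
Let $V_C(z):=\sum_{i\in C}z_i(1-z_i)$ and
\[
\Phi(z):=G(\s,t)-\theta^2\sum_C\Big(10\,V_C(z)+\frac{12}{m_C}\min\big(V_C(z),\tfrac32\big)\Big).
\]
It suffices to reduce the number $k>0$ of fractional slots without decreasing $\Phi$.

\emph{Choice of the step.}
Call a cycle \emph{crowded} if it has at least $7$ fractional slots, and \emph{sparse} otherwise.
Partition each crowded cycle into arcs of consecutive slots, each containing between $7$ and $13$ fractional slots.
We look for a vector $e$, supported on the fractional slots, whose sum over each resource is zero and which satisfies on each arc $A$
\begin{equation}\label{eq:balance}
\sum_{i\in A}\theta_ie_i=\sum_{i\in A}\theta_ie_i(\xi_i-x_i)=\sum_{i\in A}\theta_ie_i(\eta_i-q_i)=0 .
\end{equation}
Here $x$ and $q$ correspond to the current weights $t$.
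There are at most $k/2+3k/7<k$ equations, so a solution $e\ne0$ exists.
The allocations on the line $z+\R e$ form a segment, whose endpoints have fewer than $k$ fractional slots.
Let $z'$ be a random endpoint with $\E z'=z$, and let $t',x'$ be its weights and state.

By the first condition in~\eqref{eq:balance}, the mass of a cycle is constant as long as it is crowded.
Once it is sparse, at most six of its weights can ever change.
Its mass thus always remains at least $m_C-6\theta\ge m_C/2$.

Set $\epsilon:=t'-t$, $\delta:=x'-x$, $\varphi_i:=\epsilon_i(\xi_i-x_i)$ and $\psi_i:=\epsilon_i(\eta_i-q_i)$.
Then $|\varphi_i|,|\psi_i|\le|\epsilon_i|$, and
\begin{equation}\label{eq:delta}
\delta_{\s(i)}=(1-t_i')\delta_i+\varphi_i .
\end{equation}
Since $\E\psi=0$, Formula~\eqref{eq:pert} gives
\begin{equation}\label{eq:rem}
\E\,G(\s,t')-G(\s,t)=\E\sum_CR_C,\qquad R_C:=\sum_{i\in C}\psi_i\delta_i .
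\end{equation}

\emph{Sparse cycles.}
We have $\prod_{i\in C}(1-t_i')\le e^{-m_C/2}\le(1+m_C/2)^{-1}$.
Iterating~\eqref{eq:delta} once around $C$ yields $|\delta_i|\le(1+2/m_C)\sum_{j\in C}|\epsilon_j|$.
At most six terms of this sum are non-zero, so
\begin{equation}\label{eq:sparse}
|R_C|\le\Big(6+\frac{12}{m_C}\Big)\sum_{i\in C}\epsilon_i^2 .
\end{equation}

\emph{Crowded cycles.}
For an arc $A$ of $C$, let $L_A:=\sum_{i\in A}|\epsilon_i|$ and $\omega_A:=1-\prod_{i\in A}(1-t_i')$.
Let $S_i$ be the sum of the $\varphi_j$ over the slots that precede $i$ in its arc.
Because $\varphi$ has sum zero on each arc, $S_{\s(i)}=S_i+\varphi_i$ on the whole cycle.
For the same reason, the values of $S$ on $A$ lie in an interval $U_A$ which contains $0$ and has length at most $L_A/2$.
By~\eqref{eq:delta}, the difference $\rho:=\delta-S$ satisfies
\[
\rho_{\s(i)}=(1-t_i')\rho_i-t_i'S_i .
\]
Let $\rho_A$ be its value at the first slot of $A$.
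At each slot $i$ of $A$ we then have
\[
\rho_i\in(1-\omega)\rho_A-\omega U_A\quad\text{for some }\omega\in[0,\omega_A],
\]
and this holds with $\omega=\omega_A$ at the first slot of the next arc $A^+$.

Two facts follow.
First, the oscillation of $\delta=S+\rho$ on $A$ is at most $L_A+\omega_A|\rho_A|$.
Second, by convexity, $\rho_{A^+}^2\le(1-\omega_A)\rho_A^2+\omega_AL_A^2/4$, and summing around the cycle gives
\[
\sum_A\omega_A^2\rho_A^2\le\sum_A\omega_A\rho_A^2\le\frac14\sum_AL_A^2 .
\]
Since $\psi$ also has sum zero on each arc, these facts and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:crowded}
|R_C|\le\sum_A\frac{L_A}2\big(L_A+\omega_A|\rho_A|\big)\le\frac34\sum_AL_A^2\le\frac{39}4\sum_{i\in C}\epsilon_i^2 .
\end{equation}

\emph{Conclusion.}
For every cycle,
\[
\theta^2\big(V_C(z)-\E V_C(z')\big)=\theta^2\,\E\sum_{i\in C}(z_i'-z_i)^2\ge\E\sum_{i\in C}\epsilon_i^2 .
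\]
On a sparse cycle, $V_C\le3/2$ before and after the step.
On a crowded cycle, the expectation of $\min(V_C,3/2)$ does not increase, by concavity.
Together with~\eqref{eq:rem}--\eqref{eq:crowded}, this gives $\E\Phi(z')\ge\Phi(z)$.
We move to an endpoint at which $\Phi$ is largest.
\end{proof}

\subsection{Solution of the optimization problem}\label{sec:solution}

We can now compare fixed permutations with the convex problem, and hence with all controls.

\begin{theorem}\label{thm:main}
For all $N\ge2$, all $T>0$ and all data $a_n>0$, $b_n,w_n\in\R$,
\[
\Lambda-37\,\Omega\le G_{\max}\le\Gdyn\le\Lambda .
\]
In particular, no time-dependent control improves the mean benefit of the best fixed permutation by more than $37\,|X|\,|Y|\max_na_n/N$.
\end{theorem}

\begin{proof}
In view of Lemma~\ref{lem:upper} and~\eqref{eq:scale}, only the first inequality requires a proof.
If $\sum_n\theta_n<13\theta$, the choice $h=0$ gives $\Lambda<13\theta$, while the identity has gain $0$.

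Otherwise, let $M:=\lceil N/\theta\rceil$, and let $K$ be the power of two such that $1<K\theta\le2$.
Take the plan of Lemma~\ref{lem:plan} and delete the slots with $z_i=0$.
It satisfies $V(z)\le K/4$ and $\sum_it_i=\sum_n\theta_n\ge13\theta$.
Apply Lemma~\ref{lem:sort}, then Lemma~\ref{lem:merge} with $\ell=13\theta$, and finally Lemma~\ref{lem:round}.
We obtain a permutation $\s$ of the $N$ resources such that
\[
\Lambda-G(\s)\le\frac\theta2+\Big(\frac4K+\frac{11}4K\theta^2\Big)+26\,\theta+\frac{36}{13}\,\theta .
\]
The function $4/\kappa+11\kappa/4$ is at most $15/2$ for $\kappa\in[1,2]$.
The right-hand side is therefore less than $37\theta$.
\end{proof}

\subsection{Implementation in polynomial time}\label{sec:impl}

The proof above is constructive.
We check that its cost remains polynomial even when some $\theta_n$ are extremely small.

\begin{theorem}\label{thm:algo}
There is a deterministic algorithm which, given rational data $u,v,D$ and intervals $X,Y$ as above with rational endpoints, computes in time polynomial in the length of the input a permutation $\s$ such that
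\[
G(\s)\ge\Lambda-40\,\Omega\ge\Gdyn-40\,\Omega .
\]
\end{theorem}

\begin{proof}
\emph{Small rates.}
Let $\theta_n':=\max(\theta_n,\theta/N)$, $\kappa:=\max(1,N^{-2}/\theta)$ and $\tilde\theta_n:=\kappa\theta_n'$.
We keep $\xi$ and $\eta$, and mark the quantities of these two instances by a prime and a tilde.
The bracket in~\eqref{eq:Lambda} is convex in $\theta_n$, and vanishes if $\theta_n=0$ or $x=\xi_n$.
Thus $\lambda_n(h)/\theta_n$ is non-negative and non-decreasing in $\theta_n$, which shows that $\tilde\Lambda\ge\kappa\Lambda$.

For every permutation, $|G'-G|\le\theta$ by Lemma~\ref{lem:adjoint}.
If $\kappa>1$, both modified instances have total mass at most $1/N$, so the states on a given cycle differ by at most $1/(2N)$.
Their weighted mean is the weighted mean of the $\xi_n$ on that cycle, which is the same in both instances.
Hence $|\tilde x_n-x_n'|\le1/N$ and $|\tilde G/\kappa-G'|\le\theta$.
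It is therefore enough to reach the accuracy $38\theta$ when $\theta\ge N^{-2}$ and all $\theta_n\ge N^{-3}$.
In this case $M\le N^3$, and the number of slots is at most $N':=N(M+1)$.

\emph{Size of the numbers.}
The allocation is computed or updated at most $3N'$ times in Lemmas~\ref{lem:plan} and~\ref{lem:round}.
Each time, round its entries up or down to multiples of $1/Q$, with $Q:=36N'^2$, preserving the sum over each resource.
This creates no fractional slot, and these roundings have total $\ell^1$ size at most $1/12$.
For this norm, $F$ is $2\theta$-Lipschitz, $\Phi$ is $12\theta$-Lipschitz and the masses are $\theta$-Lipschitz.
The additional loss is at most $\theta$, and the masses in Lemma~\ref{lem:round} stay above $m_C-6\theta-\theta/12\ge m_C/2$.
Every step of Lemmas~\ref{lem:plan}, \ref{lem:merge} and~\ref{lem:round} now involves only comparisons, linear systems and linear programs with rational data of polynomial size.

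\emph{The fixed point.}
In Lemma~\ref{lem:sort}, we have $\tau:=\min_it_i\ge1/(QN^3)$.
Let $q^{(k)}:=\TT^k(0)$, a non-decreasing vector whose encoding length grows linearly with $k$.
Let $\s$ be the permutation that performs the sorting when $\TT$ is applied to $q^{(k)}$, and let $q^\s$ be the vector $q$ given by~\eqref{eq:state} for $\s$.
Then $q^\s$ is the fixed point of an affine contraction of ratio $1-\tau$ which maps $q^{(k)}$ to $q^{(k+1)}$.
Consequently $\|q^\s-q^{(k)}\|_\infty\le(1-\tau)^k/\tau$.

By Cramer's rule, the entries of $q^\s$ have a common denominator at most $2^b$, where $b$ is polynomial in the input length and independent of $\s$.
After polynomially many iterations, the above distance is less than $2^{-b-1}$.
Then $q^\s$ is itself non-decreasing, so it is the fixed point of $\TT$, and $\s$ is the required permutation.
\end{proof}

\subsection{Sharpness of the estimates}\label{sec:sharp}

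\begin{theorem}\label{thm:sharp}
Let $X$ and $Y$ be the smallest intervals containing the data.
\begin{enumerate}
\item[(i)] There is $\theta_0>0$ such that, for all $N\ge3$ and $\theta\in(0,\theta_0]$, some instance with $\theta_1=\dots=\theta_N=\theta$ admits a $3$-periodic sequence of permutations whose gain is at least $G_{\max}+\Omega/20$.
\item[(ii)] For every fixed $\varepsilon>0$, it is NP-hard to find $\s$ with $G(\s)\ge G_{\max}-N^{-\varepsilon}\Omega$, even when $\xi_n,\eta_n\in\{0,1\}$ and $\theta_n\in[1/8,1/2]$.
In particular, maximizing~\eqref{eq:J} is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a resource \emph{neutral} if $(\xi_n,\eta_n)=(\max X,\max Y)$.
Adding neutral resources does not change $G_{\max}$.
Indeed, a cycle made only of such resources has gain zero.
In any other cycle, \eqref{eq:pert} shows that raising their weights from $0$ to $\theta_n$ cannot increase the gain.

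(i) Give resources $1,2,3$ the pairs $(\xi,\eta)=(0,-1),(1,0),(-1,1)$, and let the others be neutral.
Then $\Omega=4\theta$.
An activity that repeats a fixed word $W$ of resources has asymptotic states $\bar\xi+O(\theta)$, where $\bar\xi$ is the mean of $\xi$ over $W$.
It gains $\theta\sum_{n\in W}\eta_n(\bar\xi-\xi_n)+O(\theta^2)$ at each repetition.
The coefficient of $\theta$ is $0$ for a single letter, $-1/2$ for $12$, and $1$ for $13$, $23$, $123$ and $132$.
Hence $G_{\max}=\theta+O(\theta^2)$.

The coefficient is $4/3$ for the words $311$ and $232$.
Three activities can simultaneously repeat $311$, $232$ and $123$, while the others keep their neutral resources.
This control has gain $\frac{11}9\theta+O(\theta^2)$, which exceeds $G_{\max}$ by $\Omega/18+O(\theta^2)$.

(ii) In the problem \textsc{3-Partition}, we are given $3m$ integers $s_i\in(B/4,B/2)$ of sum $mB$, and we ask whether they can be split into $m$ groups of sum $B$.
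It is NP-complete even when $B$ is bounded by a polynomial in $m$~\cite{GJ}.
Create $m$ \emph{sources} with $(\theta_n,\xi_n,\eta_n)=(\frac12,1,0)$, and $3m$ \emph{sinks} with data $(1-2^{-s_i/B},0,1)$.
Subtracting $1$ from $\eta$ shows that $G=\frac12\sum_j(1-x_j)$, where $j$ runs over the sources.

Given $\s$, let $j^-$ be the source that precedes $j$ on its cycle, possibly $j$ itself.
Let $Br_j$ be the sum of the $s_i$ over the sinks between them.
Then
\[
x_j=2^{-r_j}\,\frac{1+x_{j^-}}2,\qquad \sum_jr_j\le m .
\]
If a partition exists, we can arrange that every $r_j$ equals $1$, which gives $x_j=1/3$ and $G=m/3$.

Suppose that there is no partition, and let $d:=\max_j|x_j-1/3|$.
Some $r_j$ is at most $1-1/B$, and for this index
\[
\frac13+d\ge x_j\ge\Big(1+\frac{\ln2}B\Big)\frac{1+x_{j^-}}4\ge\frac13-\frac d4+\frac{\ln2}{4B}.
\]
Thus $d\ge1/(8B)$.
The function $\phi(x):=\ln\frac{1+x}{2x}$ satisfies $\phi(1/3)=\ln2$, $\phi'(1/3)=-9/4$ and $\phi''\ge3/4$ on $(0,1]$.
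Therefore
\[
m\ln2\ge\ln2\sum_jr_j=\sum_j\phi(x_j)\ge m\ln2-\frac94\sum_j\Big(x_j-\frac13\Big)+\frac38d^2 .
\]
It follows that $G\le m/3-d^2/12\le m/3-13\tau$, where $\tau:=10^{-4}B^{-2}$.

Finally, replace the coefficient $\theta_n$ of each sink by a rational number within $\tau/m$.
By Lemma~\ref{lem:adjoint}, every gain changes by at most $3\tau$.
Add neutral resources with $\theta_n=1/2$ until $N^{-\varepsilon}\le\tau$, which keeps the size polynomial.
A permutation as in the statement has gain at least $m/3-4\tau$ if a partition exists, and at most $m/3-10\tau$ otherwise.
\end{proof}

\section{Application to microalgal mixing}\label{sec:algae}

We return to the raceway pond, for which the number of layers is a discretization parameter.
The quantity of practical interest is therefore the optimal growth rate for large $N$.

\subsection{The raceway model}

We use the reduced form of the Han model~\cite{Han} adopted in~\cite[Section~3.1]{BLS}.
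Under a light intensity $I$, the fraction $x$ of inhibited photosystems and the net growth rate $\mu$ satisfy
\[
\dot x=-\alpha(I)x+\beta(I),\qquad \mu=\gamma(I)(1-x)-R,
\]
where
\[
\beta(I)=\frac{k_d\tau_H(\s_HI)^2}{\tau_H\s_HI+1},\qquad\alpha(I)=\beta(I)+k_r,\qquad\gamma(I)=\frac{k_H\s_HI}{\tau_H\s_HI+1},
\]
and all the parameters are positive.
The light at relative depth $r\in[0,1]$ is a fixed Lipschitz function $I(r)\in[0,I_s]$, with $I_s>0$, for instance the Beer--Lambert profile.
We regard
\[
a:=\alpha,\qquad\xi:=\beta/\alpha,\qquad\eta:=-\gamma/\alpha,\qquad\mu_{\mathrm{eq}}:=\gamma(1-\xi)-R
\]
as Lipschitz functions of $r$.
Write $\alpha_s:=\alpha(I_s)$ and $\beta_s:=\beta(I_s)$, and let $\mu_{\mathrm{opt}}:=\max_Ik_r\gamma/\alpha$ be the largest gross growth rate under constant light.
We take $X:=[0,\beta_s/\alpha_s]$ and $Y:=[-\mu_{\mathrm{opt}}/k_r,0]$.

Resource $n$ is the layer at depth $r_n:=(n-\frac12)/N$, and $T$ is the duration of a lap.
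If the mixing device applies $\s$, the mean growth rate is
\begin{equation}\label{eq:muN}
\bar\mu_N(\s,T)=\frac1N\sum_{n=1}^N\mu_{\mathrm{eq}}(r_n)+\frac{G(\s)}{NT}.
\end{equation}
In terms of growth rate, the errors in Theorems~\ref{thm:main} and~\ref{thm:algo} are at most
\[
\frac{40\,\Omega}{NT}\le\frac{40\min(\beta_s,1/T)}{k_r}\cdot\frac{\mu_{\mathrm{opt}}}N .
\]
With the parameters of~\cite[Table~1]{BLS} and $I_s=2000\ \mu\mathrm{mol\,m^{-2}s^{-1}}$, this is less than $6\mu_{\mathrm{opt}}/N$ for $T=1000$~s, and less than $160\mu_{\mathrm{opt}}/N$ for every $T$.

We also consider arbitrary motions of the fluid.
An \emph{incompressible stirring} is a jointly measurable random process $(r(t))_{t\ge0}$ such that each $r(t)$ is uniformly distributed on $[0,1]$.
It represents the depth of a cell chosen at random, and any volume-preserving flow in a pond of constant depth provides an example.
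The state $x(t)$ of the cell follows the equation above with the light $I(r(t))$.
The growth rate of the stirring is $\limsup_{H\to\infty}\frac1H\int_0^H\E\mu\,\D t$.

\subsection{Optimal growth rate and flashing effect}

For $h\in\HH$ and $T>0$, with $a,\xi,\eta$ evaluated at $r$, define
\begin{align*}
g_T(h,r)&:=\frac1T\max_{x\in X}\int_x^{\xi+e^{-aT}(x-\xi)}\big(h'(s)-\eta\big)\D s,\\
g_0(h,r)&:=a\,\sup_x\,(\xi-x)\big(h'(x)-\eta\big),
\end{align*}
where the supremum is over the interior points of $X$ at which $h$ is differentiable.
Letting $x\to\xi$ shows that $g_0\ge0$.
For $T\ge0$, set
\[
g(T):=\inf_{h\in\HH}\int_0^1g_T(h,r)\,\D r,\qquad\mu^*(T):=\int_0^1\mu_{\mathrm{eq}}(r)\,\D r+g(T).
\]

\begin{theorem}\label{thm:algae}
There is a constant $C_0$, depending only on the parameters of the model and on the light profile, such that the following holds for all $N\ge2$ and $T>0$.
\begin{enumerate}
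\item[(i)] $\big|\max_\s\bar\mu_N(\s,T)-\mu^*(T)\big|\le C_0/N$. The same estimate holds for the supremum over time-dependent controls.
\item[(ii)] $\dfrac{1-e^{-\alpha_sT}}{\alpha_sT}\,g(0)\le g(T)\le g(0)$.
\item[(iii)] The supremum of the growth rate over all incompressible stirrings equals $\mu^*(0)$, and
\[
\max_\s\bar\mu_N(\s,T)\ge\mu^*(0)-C_0\Big(T+\frac1N\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $a\mapsto(1-e^{-aT})/T$ is $1$-Lipschitz and bounded by $a$, and the elements of $\HH$ are uniformly Lipschitz.
Hence $g_T(h,\cdot)$ is Lipschitz, uniformly in $h$ and $T$.
Since
\[
\frac\Lambda{NT}=\inf_{h\in\HH}\frac1N\sum_ng_T(h,r_n),
\]
we obtain $\Lambda/(NT)=g(T)+O(1/N)$ uniformly in $T$.
The claim follows from Theorem~\ref{thm:main}, \eqref{eq:scale} and~\eqref{eq:muN}.

(ii) Consider a cell with any measurable depth $r(t)$ and with $x(0)\in X$.
The functions $x$ and $h\circ x$ are Lipschitz.
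At a time where both are differentiable, either $\dot x=0$ and $\frac{\D}{\D t}h(x)=0$, or $h$ is differentiable at $x(t)$.
In both cases,
\begin{equation}\label{eq:path}
\frac{\D}{\D t}h(x)-\eta\,\dot x\le g_0\big(h,r(t)\big).
\end{equation}
Integrating over one lap at constant depth gives $g_T(h,r)\le g_0(h,r)$.
Conversely, $h$ lies above its tangents, so that
\[
g_T(h,r)\ge\frac{1-e^{-aT}}{aT}\,g_0(h,r)\ge\frac{1-e^{-\alpha_sT}}{\alpha_sT}\,g_0(h,r).
\]
We integrate in $r$ and take the infimum over $h$.

(iii) The stated inequality follows from (i) and (ii).
For any stirring, the initial state is forgotten at rate at least $k_r$, so we may assume that $x(0)\in X$.
As $\mu-\mu_{\mathrm{eq}}=-\eta\dot x$, Inequality~\eqref{eq:path} reads
\[
\mu\le\mu_{\mathrm{eq}}\big(r(t)\big)+g_0\big(h,r(t)\big)-\frac{\D}{\D t}h(x).
\]
We take expectations, average in time and minimize over $h$.
Since $r(t)$ is uniform, the growth rate is at most $\mu^*(0)$.

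Conversely, exchanging the $N$ layers by translations according to $\s$ after each lap is an incompressible stirring.
Each cell stays within $1/(2N)$ of the middle of its current layer.
The coefficients are Lipschitz and $a\ge k_r$, so the growth rate of this stirring is $\bar\mu_N(\s,T)+O(1/N)$.
For the best $\s$, it tends to $\mu^*(0)$ as $N\to\infty$ and $T\to0$.
\end{proof}

Statement (ii) establishes, in the limit of many layers, a form of the flashing effect observed numerically in~\cite{BLS,BLS0}: the optimal growth rate approaches its supremum as the lap duration tends to zero.
We do not claim that $\mu^*(T)$ is monotone.

\begin{remark}
Up to its sign and to the restriction to $X\times Y$, the problem defining $g(0)$ is the dual problem of Kramkov and Xu~\cite[Section~3]{KX} for backward martingale transport, applied to the law of $(\xi,\eta)$ under the weight $a(r)\D r$.
The corresponding primal problem, which maximizes the expected product of two conditional means, also appears in the disclosure model of Rayo and Segal~\cite{RS}.
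This is natural, since a cell that alternates quickly between several depths responds only to their weighted average.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For scalar linear dynamics with bounded data, the periodic allocation problem reduces to a convex problem up to an error $O(1/N)$ that is uniform in the period.
A permutation attaining this accuracy can be computed in polynomial time, although exact optimization is NP-hard.
In the raceway model, a device that repeats one permutation is thus asymptotically as productive as any time-dependent device with the same lap duration.
With short laps, it approaches the best growth rate allowed by incompressibility.

We have not optimized the constants or the running time, and we have not tested the algorithm numerically.
The hard instances of Theorem~\ref{thm:sharp} do not come from the Han model, for which the complexity of exact optimization remains open.
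Our construction also relies on ordering scalar states, so that models with several slow variables per cell will require another argument.

\end{document}
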